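# False Minima in the Fitting of Gaussian Peaks of Free Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A noise-free sum of $k$ Gaussian lines is fitted by $K\ge k$ Gaussian peaks with free positive amplitudes, centers and widths. The criterion is integrated least squares or population likelihood. In one dimension, for either criterion and each $k\ge2$, there is a single spectrum that has a false local minimum, with Jacobian of full rank, for every $K\ge k$. For $k=1$ there is no false minimum.

For $k\ge3$ these minima occur whenever the lines are sufficiently narrow, provided, in the case of least squares, that two line areas are within a factor $3/2$ of each other. The likelihood result extends to dimension $d$, for spherical covariances when $k\ge3$ and for general covariances when $k\ge d+2$ centers affinely span the space. By contrast, if one-dimensional lines share a width and the model has one common free width, then every stationary point with distinct centers is an exact fit.

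## 1. Introduction

Meyer [1] gave conditions under which his Modified Damped Least Squares (MDLS) method converges to a stationary point, and cautioned that this point need not be a global solution. His largest test problems were spectroscopic fits, whose simplest building block was the peak $\sigma\exp(-[(x-\mu)/\omega]^2)$ with all three parameters free. We ask when a local minimum of such a fit can be trusted, and whether it becomes trustworthy once the model has enough peaks.

Let $\varphi_{\mu,V}$ be the normal density on $E^d$ with mean $\mu$ and positive definite covariance $V$, written $v$ when $d=1$. A *peak* is a function $a\varphi_{\mu,V}$, with *amplitude* $a$ and *shape* $(\mu,V)$. The *spectrum* $y$ is a sum of $k$ peaks (the "lines") with positive amplitudes and distinct shapes. The problem is

$$\underset{\theta}{\text{minimize}}\quad s(\theta)=\int\rho(y(x),f(x))\,dx,\qquad f=\sum_{j=0}^{K-1}a_j\varphi_{\mu_j,V_j},\tag{1.1}$$

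where $\theta$ lists the amplitudes $a_j>0$ and the shapes, and $K\ge k$. We also write $s(f)$ for $s(\theta)$. Two criteria will be treated:

$$\text{LS: }\ \rho=\tfrac12(y-f)^2,\qquad\qquad \text{ML: }\ \rho=y\log(y/f)-y+f.\tag{1.2}$$

Under ML a stationary point has $\int f=\int y$. When $\int y=1$, a local minimum is therefore a local maximum of the population likelihood of a $K$-component normal mixture.

The global minimum of (1.1) is zero. A local minimum with $s>0$ will be called *false*. A point $\theta$ is *regular* if its amplitudes are positive and its shapes are distinct. Nonzero polynomial multiples of distinct normal densities are linearly independent, so the Jacobian $\partial f/\partial\theta$ has full rank at a regular point.

Section 2 reviews earlier work and describes our construction. Section 3 shows that broad classes of spectra with three or more narrow lines have regular false minima for all $K\ge k$ at once. Section 4 does the same for a spectrum of two lines. Section 5 proves that regular false minima do not occur for a single line, or in one dimension when the lines share a width and the model has one common width. Section 6 gives the consequences for MDLS, for the EM algorithm, and for sampled data.

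The following notation is used throughout. The function $\rho$ is nonnegative and convex in $f$. The *residual* $e=-\partial\rho/\partial f$ equals $y-f$ or $y/f-1$, and it decreases as $f$ increases. Its *potential* is

$$u(\mu,V)=\int e\,\varphi_{\mu,V}\,dx.\tag{1.3}$$

Then $\partial s/\partial a_j=-u(\mu_j,V_j)$, and the gradient of $s$ with respect to the $j^{th}$ shape is $-a_j$ times that of $u$. The function $u(\mu,V+tI)$ satisfies the heat equation $u_t=\frac12\Delta_\mu u$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Earlier Work and the Confined Problem

Srebro [2] asked whether the population likelihood of a normal mixture can have false local maxima. Jin, Zhang, Balakrishnan, Wainwright and Jordan [3] showed that it can when $k\ge3$ and the weights and variances are held fixed. Chen, Song, Xi and Zhang [4] described the structure of such solutions: one fitted component covers several true ones, while several others crowd onto one.

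Later results suggested that extra parameters are a remedy. Xu, Hsu and Maleki [5] showed this for two components with free weights. Global convergence of gradient EM with surplus components was proved for a single true component in [6], and for separated components and a random start in [7]. In one dimension, zero counting shows that a suboptimal stationary point has fewer distinct centers than the true mixture [8]. Total positivity is used for a related quadratic criterion in [9]. These results concern components of a given width.

With free widths, splitting a peak into two coincident copies generally produces a saddle point, as observed by Fukumizu, Akaho and Amari [10]. False minima for large $K$ thus need another source. We use one peak that overshoots the spectrum. The overshoot forms a barrier behind which any number of other peaks can be confined. In Section 3 the resulting arrangement is of the type described in [3] and [4]. The new point is that it survives free amplitudes, free widths and unlimited $K$.

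**The Confined Problem**

1) Choose a compact set $Q$ of peaks with positive amplitudes, and require that the first peak $f_0$ belong to $Q$.

2) Choose disjoint, relatively closed sets of shapes (the "traps") on which $V\le2I$. Assign each of the other $K-1$ peaks to a trap. Allow their amplitudes to vanish, and denote their sum by $h$.

3) Minimize $s(f_0+h)$ under these restrictions.

A trapped peak is *active* if its amplitude is positive. Under ML we shall always have $y/f_0\le C\exp(|x|^2/16)$, so $u$ is smooth near the traps. The confined problem has three properties.

a) It has a solution. If all peaks are active in every solution, then the solution set is compact.

b) At a solution, $u$ vanishes at the shape of each active trapped peak.

c) Suppose that a solution has $s>0$ and that the trap $T$ contains an active peak of shape $(\mu^*,V^*)$. Suppose also that $(\mu,V^*-tI)\in T$ for all $\mu$ near $\mu^*$ and all small $t\ge0$. Then all peaks assigned to $T$ are active and have distinct shapes.

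To prove a), take a minimizing sequence. Its amplitudes are bounded. Under LS this follows from $\|a_j\varphi_{\mu_j,V_j}\|_2\le\|f\|_2$ and the bound on $V_j$. Under ML it follows from Jensen's inequality $s\ge\rho(\int y,\int f)$.

Along a subsequence, $f_0$ and the amplitudes converge, and each trapped shape either converges in its trap, has $|\mu|\to\infty$, or has a singular limiting covariance. In the last two cases the peak tends to zero in measure on bounded sets, and hence almost everywhere along a further subsequence. Give these peaks amplitude zero. By Fatou's lemma the limit is a solution. The same argument applied to a sequence of solutions proves compactness.

Property b) is stationarity with respect to the amplitude.

If the conclusion of c) fails, one peak of $T$ can be made inactive without changing $f$. It can then be reintroduced with any shape in $T$, so optimality gives $u\le0$ on $T$. By b), $u(\mu^*,V^*)=0$. The strong maximum principle for the heat equation [11] implies that $u(\mu,V^*)=0$ for $\mu$ near $\mu^*$. Apart from a positive factor and a linear change of variable, $u(\cdot,V^*)$ is the two-sided Laplace transform of $e\varphi_{0,V^*}$, which is entire. Hence $e=0$, contrary to $s>0$.

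A solution at which none of the restrictions binds is a local minimum of (1.1). Our task is to keep solutions away from the boundary by estimates that do not involve $K$.

## 3. Spectra with Narrow Lines

Fix positive numbers $b_i$, distinct points $m_i\in E^d$ and positive definite matrices $S_i$. For $w>0$ let

$$y=\sum_{i=1}^k y_i,\qquad y_i=b_i\varphi_{m_i,w^2S_i}.\tag{3.1}$$

**Theorem 1:** Let $2\le\ell<k$, and assume one of the following.

(a) The criterion is LS, $d=1$, $\ell=2$, and $2/3\le b_1/b_2\le3/2$.

(b) The criterion is ML, and $m_1,\dots,m_\ell$ affinely span $E^d$.

(c) The criterion is ML, the $S_i$ are multiples of $I$, and the model covariances are restricted to multiples of $I$.

Then there are $w_0,c>0$ such that, for every $w<w_0$ and **every** $K\ge k$, problem (1.1) has at least $\binom{K-2}{k-\ell-1}$ regular false minima with different fitted functions. Each has $s\ge c/w$ in case (a), and $s\ge c\log(1/w)$ in cases (b) and (c).

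(In case (a), $\|y\|_2^2$ is of order $1/w$, so a fixed fraction of the total sum of squares is unexplained. For $d=1$, case (b) with $\ell=2$ places no condition on the areas or centers.)

**Proof:** The peak $f_0$ will cover the first $\ell$ lines, and each remaining line will receive a trap.

*1) The broad peak.* Define

$$\Phi(f_0)=\tfrac12\int f_0^2-\sum_{i\le\ell}b_if_0(m_i)\quad\text{(LS)},\qquad \Phi(f_0)=\int f_0-\sum_{i\le\ell}b_i\log f_0(m_i)\quad\text{(ML)}.$$

We claim that $\Phi$ has a strict local minimum $f_0^*$. Use as coordinates the coefficients of the quadratic $q=\log f_0$.

Under ML, $\Phi$ is strictly convex in $q$. It is minimized by the peak with the mass, mean and covariance of $\sum_{i\le\ell}b_i\delta_{m_i}$. In case (c) only the trace of the covariance is matched.

Under LS, an affine change of variable reduces the claim to the case $m_1=-1$, $m_2=1$. Stationarity means that the measures $f_0^2\,dx$ and $\sum b_if_0(m_i)\delta_{m_i}$ have equal moments of orders $0,1,2$. Take $f_0$ with center $t$ and variance $2(1-t^2)$, and choose its amplitude so that the masses agree. The other two moments then agree if

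$$\frac{b_2}{b_1}=\frac{1+t}{1-t}\exp\Big(-\frac{t}{1-t^2}\Big).$$

The right side equals $3\exp(-2/3)>3/2$ at $t=1/2$, and the reciprocal of this at $t=-1/2$. So there is a solution with $|t|<1/2$.

Let $\xi=(x-t)/\sqrt{1-t^2}$. At $x=\pm1$ we have $\xi^2-1=\zeta\xi$, where $\zeta^2=4t^2/(1-t^2)<2$. The second derivative of $\Phi$ in the direction $p=p_0+p_1\xi+p_2(\xi^2-1)$ is $2\int p^2f_0^2-\sum b_if_0(m_i)p(m_i)^2$. This is a positive multiple of

$$2(p_0^2+p_1^2+2p_2^2)-p_0^2-(p_1+\zeta p_2)^2,$$

which is positive definite because $\zeta^2<2$. The claim follows.

Let $Q$ be a small closed ball about $f_0^*$ on which $f_0^*$ is the only minimizer of $\Phi$.

*2) The traps.* For $i>\ell$ put

$$T_i=\{(\mu,V):\ |\mu-m_i|^2+\operatorname{tr}V\le w^{1/2}\}.$$

Distribute $K-1$ peaks among these traps, with at least one in each. Let $A_i$ and $B_i$ be the balls about $m_i$ of radii $w^{1/2}$ and $w^{1/8}$, and let $U=\bigcup_{i>\ell}B_i$. Write $y'=\sum_{i\le\ell}y_i$ and $y''=y-y'$. For small $w$ the choice $h=y''$ is admissible.

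All estimates below hold as $w\to0$, uniformly in $K$, in the distribution of the peaks, and in $f_0\in Q$. A quantity is *negligible* if it is $O(w^N)$ for every $N$. We use three elementary facts:

$$y_i+y_i/f_0\le Cw^{-d}\exp(-c|x-m_i|^2/w^2);\tag{3.2}$$

$$\int_{B_i^c}(1+|x|^2)\,\varphi_{\mu,V}\,dx\ \text{ is negligible for }(\mu,V)\in T_i;\tag{3.3}$$

and $c\le f_0\le C$ on $U$. In particular, $y_i$ and $y_i/f_0$ are negligible outside $A_i$.

Let $f=f_0+h$ be any solution of the confined problem.

*3) The mass of $h$ is bounded.* Under ML, property b) gives $\int h=\int yh/f\le\int y$. Under LS, expanding $s(f_0+h)\le s(f_0+y'')$ gives

$$\int(f_0-y')h\le\int(f_0-y')y''\le C.$$

By (3.2) and (3.3), $\int(f_0-y')\varphi_{\mu,V}\ge c$ for every trapped shape. Hence $\int h\le C$ in both cases.

*4) The peak $f_0$ is interior to $Q$.* For every admissible pair $(\tilde f_0,\tilde h)$ with $\int\tilde h\le C$,

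$$\int_{U^c}\rho(y,\tilde f_0+\tilde h)=c_w+\Phi(\tilde f_0)+o(1),\tag{3.4}$$

where $c_w=\frac12\int_{U^c}y^2$ under LS and $c_w=\int_{U^c}(y\log y-y)$ under ML.

To see this, note that $\int_{U^c}\tilde h$ is negligible by (3.3). The residuals of $\tilde f_0$ and of $\tilde f_0+\tilde h$ are $O(w^{-d})$ on $U^c$, by (3.2) and, under LS, by the bound $\varphi_{\mu,v}(x)\le1/|x-\mu|$. So $\tilde h$ may be deleted at negligible cost. Then (3.4) follows because $U$ has vanishing measure and each $y_i$ concentrates at $m_i$.

The competitor $f_0^*+y''$ exceeds $y$ on $U$ by an amount between $0$ and $C$. Its loss on $U$ is therefore $o(1)$. Comparing it with $f$ by means of (3.4), we obtain

$$\big[\Phi(f_0)-\Phi(f_0^*)\big]+\int_U\rho(y,f)\le o(1).\tag{3.5}$$

Both terms are nonnegative. Thus $f_0\to f_0^*$, and $f_0$ is interior to $Q$ for small $w$.

Also $s(f)\ge c_w-C$. Direct integration gives $c_w\ge c/w$ under LS. Under ML, the inequality $y\log y\ge\sum y_i\log y_i$ gives $c_w\ge c\log(1/w)$. These are the asserted lower bounds on $s$.

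*5) Active peaks are interior to their traps.* Consider first LS, and let $\varphi$ have a shape with $|\mu-m_i|^2+v=w^{1/2}$. Either $v\ge w^{1/2}/2$, or $\mu$ is at distance at least $w^{1/4}/2$ from $A_i$. In both cases $\varphi\le Cw^{-1/4}$ on $A_i$, so $\int_{A_i}\varphi^2\le C$ and $\int_{A_i}\varphi=o(1)$. Since $f\ge f_0$,

$$u(\mu,v)\le\int_{A_i}|y-f|\varphi+\int_{A_i^c}y\varphi-\int_{B_i\setminus A_i}f_0\varphi .$$

The first integral is $o(1)$ by (3.5) and the Schwarz inequality. The second is negligible by (3.2) and (3.3). The third is at least $c$. Hence $u(\mu,v)<0$, and by b) no active peak has this shape.

Under ML, let $a\varphi$ be an active peak in $T_i$. By b), $\nu=(y/f)\varphi$ is a probability density. Since $y/f\le y/f_0$, (3.2) and (3.3) show that the region outside $A_i$ contributes negligibly to its second moment about $m_i$. Therefore

$$\int|x-m_i|^2\,\nu\,dx\le2w<w^{1/2}.$$

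Let $\tilde\varphi$ be the normal density with the mean and covariance of $\nu$, matching only the trace in case (c). Its shape is interior to $T_i$, and it is the unique maximizer of $\int\nu\log\psi$ over the normal densities $\psi$ allowed in the model. Replace $\varphi$ by $\tilde\varphi$ to obtain $\tilde f$. Concavity of the logarithm gives the usual EM inequality [12]:

$$s(\tilde f)-s(f)=-\int y\log(\tilde f/f)\le-a\int\nu\log(\tilde\varphi/\varphi).$$

Optimality of $f$ forces $\varphi=\tilde\varphi$.

*6) Conclusion.* If $T_i$ contained no active peak, then $\int_{A_i}f=o(1)$, while $\int_{A_i}y\to b_i$. The Schwarz inequality (LS) or Jensen's inequality (ML) would give $\int_{A_i}\rho\to\infty$, contrary to (3.5).

Every trap therefore contains an active peak, and this peak is interior. By c), all trapped peaks are active and have distinct shapes. Their shapes also differ from that of $f_0$, whose covariance stays bounded below. Thus $f$ is a regular false minimum.

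There are $\binom{K-2}{k-\ell-1}$ ways to choose the numbers of peaks in the traps. By linear independence, they give different functions $f$. ∎

## 4. Spectra with Two Lines

The preceding construction needs two lines to hold the broad peak and a third to carry the trap. With only two lines we place the trap in a distant tail. An additional argument is then needed to keep the trapped peaks from widening. It uses three known facts about zeros.

d) (Laguerre's rule.) Let $\nu$ be a signed measure on the line such that $\int\exp(tx-x^2/2v)\,d|\nu|<\infty$ for all $t$. Suppose that $P\nu$ is nonzero and of one sign, for some polynomial $P$ of degree $N$ with only real roots. Then $\nu*\varphi_{0,v}$ has at most $N$ real zeros, counted with multiplicity.

e) (Kalai, Moitra and Valiant [13].) A nonzero linear combination of $N$ one-dimensional normal densities has at most $2N-2$ real zeros, counted with multiplicity.

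f) (Sturm [14]; see also [15].) Let $u$ be continuous on $[\alpha,\beta]\times[0,2]$, satisfy the heat equation for $v>0$, and be nonzero on the sides $\mu=\alpha,\beta$. If $v'<v$, then the number of zeros of $u(\cdot,v)$, counted with multiplicity, is at most the number of sign changes of $u(\cdot,v')$.

We recall the short proofs of d) and e). The convolution in d) is a positive multiple of $L(\mu/v)$, where $L(t)=\int\exp(tx-x^2/2v)\,d\nu$. The function $P(d/dt)L$ has no real zero, and by Rolle's theorem each linear factor of $P(d/dt)$ removes at most one zero.

For e), let $v$ be the smallest variance, attained by $n$ terms. The combination equals $\nu*\varphi_{0,v}$, where $\nu$ consists of $n$ atoms and a combination $H$ of $N-n$ normal densities. If $H=0$, a polynomial of degree at most $n-1$ serves in d). Otherwise let $P$ have the real zeros of $H$, together with a double root at each atom, and use induction on $N$.

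**Theorem 2:** Let $d=1$. Put $m^*=2/3$ under LS and $m^*=\sqrt{2/3}$ under ML. If $m<m^*$ is sufficiently close to $m^*$, and $\eta>0$ is then sufficiently small, the spectrum

$$y=\varphi_{0,1}+\eta\,\varphi_{m,1/3}$$

has a regular false minimum for **every** $K\ge2$.

**Proof:** Write $g=\varphi_{0,1}$ and $\Gamma=\varphi_{m,1/3}/g$. The function $\Gamma$ is bounded, uniformly for $m\in[0,1]$. Put $\kappa=g$ under LS and $\kappa=1$ under ML, and define $\|p\|_*^2=\int p^2\kappa g$. We shall choose a number $\tau>0$, then $m$, and then $\eta$. None of these choices involves $K$, and the constants $C$ are independent of all four.

*1) The first peak.* Let $q_m$ be the projection of $\Gamma$ onto the quadratic polynomials in the norm $\|\cdot\|_*$. Under LS the polynomials $1,x,x^2-\frac12$ are orthogonal, and $\Gamma\kappa g$ is proportional to $\varphi_{3m/4,\,1/4}$. Under ML the polynomials $1,x,x^2-1$ are orthogonal, and $\Gamma\kappa g=\varphi_{m,1/3}$. In both cases it follows that $\bar q=q_{m^*}$ is linear with positive slope, and that the coefficient of $x^2$ in $q_m$ is negative for $0<m<m^*$.

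Let $Q$ consist of the peaks $f_0=g\exp(\eta q)$, with $q$ quadratic and $\|q-\bar q\|_*\le\tau$. Denote by $e_0$ and $u_0$ the residual and potential of $f_0$ alone, and put $u_0(\cdot,0)=e_0$. As $\eta\to0$, we have $e_0/\eta\to\kappa(\Gamma-q)$, uniformly in $q$ and for $x$ in bounded sets. For small $\eta$,

$$|e_0|\le C\eta\kappa\exp(x^2/16),\qquad\rho(y,f_0)\le C\eta^2\exp(-x^2/4).\tag{4.1}$$

(Under ML the second bound uses $\rho\le(y-f_0)^2/f_0$.) Dominated convergence gives, uniformly in $q$,

$$s(f_0)/\eta^2\to\tfrac12\|\Gamma-q_m\|_*^2+\tfrac12\|q-q_m\|_*^2.\tag{4.2}$$

*2) The barrier.* For $\mu\ge0$ and $0\le v\le2$, the measure $\kappa\varphi_{\mu,v}$ is proportional to a normal law with mean $\mu'\in[\mu/3,\mu]$ and variance at most $2$. The expectation of $\Gamma-q$ under this law is at most $C-c\mu'+C\tau(1+\mu'^2)$.

Hence there are constants $R\ge1$ and $c_1>0$ such that, for small $\tau$ and $X=c_1/\tau$, this expectation is at most $-2$ whenever $R\le\mu\le2X$. For small $\eta$ it follows that

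$$u_0<0\ \text{ on }[R,2X]\times[0,2],\qquad e_0\le-\eta\kappa\ \text{ on }[R,2X].\tag{4.3}$$

Assign all $K-1$ remaining peaks to the trap $T=\{\mu\ge R,\ 0<v\le2\}$, and let $f=f_0+h$ solve the confined problem. Since $u\le u_0$, (4.3) shows that $s>0$. Together with b), it also shows that every active peak has center $\mu>2X$.

*3) The peak $f_0$ is interior to $Q$.* Let $\varphi$ be the density of an active peak. For $x\le R$,

$$\frac{\varphi(x)}{\varphi(X-1)}\le\exp\Big(-\frac{(2X-x)^2-(X+1)^2}{4}\Big).$$

Also $\varphi$ increases on $[X-1,X]$. Using (4.1) on $(-\infty,R]$ and (4.3) on $[R,X]$, we find

$$\int_{-\infty}^Xe_0\varphi\le\eta\,\varphi(X-1)\Big[C\exp\big(-\tfrac34X^2+(R+1)X\big)-g(X)\Big].$$

This is negative if $\tau$ is small, so $\int_{-\infty}^Xe_0h\le0$. Convexity gives $\rho(y,f)\ge\rho(y,f_0)-e_0h$. Since $\rho\ge0$, we conclude that

$$s(f)\ge\int_{-\infty}^X\rho(y,f_0)\ge s(f_0)-C\eta^2\exp(-X^2/4).\tag{4.4}$$

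Fix $\tau$ so small that also $C\exp(-X^2/4)<\tau^2/16$. Then take $m<m^*$ with $\|q_m-\bar q\|_*<\tau/2$. Because $s(f)\le s(g\exp(\eta q_m))$, relations (4.2) and (4.4) give $\|q-q_m\|_*<\tau/2$ for small $\eta$. Thus $f_0$ is interior to $Q$.

*4) All trapped peaks are active and distinct.* Suppose that $h=0$. Then $f_0$ minimizes $s$ on $Q$. By (4.2), $q$ is close to $q_m$, so its coefficient of $x^2$ is negative when $\eta$ is small. It follows that $y>f_0$ for large $x$. Hence $u>0$ at some narrow shape in $T$, and activating a peak there reduces $s$, a contradiction.

So some peak is active. Property c) applies to it, even if its variance is $2$.

*5) No trapped peak has variance $2$.* Suppose that $J\ge1$ of them do. The tails of $f$ are then heavier than those of $y$, and $u(\mu,v)<0$ for large $|\mu|$, uniformly in $v\in[0,2]$. Under LS this follows by comparing the variances after convolution. Under ML it follows because $e$ is bounded and tends to $-1$. Also $u(R,v)<0$ by (4.3). We may therefore apply f) separately on $[-M,R]$ and $[R,M]$ for large $M$.

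On the left lies the shape $(\mu_0,v_0)$ of $f_0$, which is close to $(0,1)$. Stationarity gives $u=u_\mu=u_v=0$ there, so $\mu_0$ is a zero of $u(\cdot,v_0)$ of multiplicity at least three. The two end values are negative, so the total multiplicity is even. By f), $e$ has at least four sign changes to the left of $R$.

On the right, each of the $J$ peaks satisfies $u=u_\mu=0$. It also satisfies $u_{\mu\mu}=2u_v\ge0$, since its variance may be decreased. The total multiplicity of the zeros of $u(\cdot,2)$ is even and at least $2J$. If it equaled $2J$, all the zeros would be exactly double and $u(\cdot,2)\le0$, which would force $u_{\mu\mu}<0$ at each. So it is at least $2J+2$.

Each of the other $K-1-J$ trapped peaks gives a multiple zero of $u(\cdot,v_j)$, where $v_j<2$. A multiple zero contributes at least two more to the total multiplicity than to the number of sign changes. Applying f) between successive variances, down to $v=0$, we find that $e$ has at least

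$$2J+2+2(K-1-J)=2K$$

sign changes to the right of $R$.

Altogether $y-f$ changes sign at least $2K+4$ times. But it is a combination of $K+2$ normal densities, and e) allows only $2K+2$ zeros. This contradiction shows that no restriction binds, and $f$ is a regular false minimum. ∎

## 5. Cases without Regular False Minima

The next theorem shows that both the second line and the separate widths were needed. Part (a) uses the classical harmonic oscillator and Ornstein-Uhlenbeck operators. Part (b) carries the zero-counting approach of [8] over to a common width that is itself fitted.

**Theorem 3:** The following hold under either criterion.

(a) If $k=1$, then in any dimension and for any $K$, every stationary point of (1.1) has $f=y$.

(b) Let $d=1$, let the lines have a common variance, and restrict the $K\ge k$ peaks to a common free variance $v$. Then every regular stationary point has $s=0$. This remains true if the integral in (1.1) is replaced by a sum over any finite set of points.

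**Proof:** (a) After an affine change of variable, $y$ is a multiple of $\varphi_{0,I}$. Stationarity says that $\int e\,p\,\varphi_{\mu_j,V_j}=0$ for each $j$ and each quadratic polynomial $p$. The operators

$$Hf=-\Delta f+(|x|^2-d)f,\qquad Lf=\operatorname{div}(\nabla f+xf)$$

multiply each peak by a quadratic polynomial. Integrating by parts and using $Hy=0$, we obtain

$$0=\int e\,Hf=-\int|\nabla f+xf|^2\quad\text{(LS)},\qquad 0=\int e\,Lf=\int y\,|\nabla\log(f/y)|^2\quad\text{(ML)}.$$

In either case $f$ is a multiple of $y$, and $\int e\,\varphi_{\mu_0,V_0}=0$ gives $f=y$.

(b) Suppose that $s>0$. We first show that $y-f$ has at most $2K$ zeros, counted with multiplicity. If the two variances differ, remove the smaller one by deconvolution. What remains is a function of one sign together with at most $K$ atoms, and d) applies with a double root at each atom. If the variances agree, at most $k+K$ atoms remain, and a polynomial of degree at most $2K-1$ serves.

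Now let $P$ have the real zeros of $y-f$, with their multiplicities. Apply d) to the measure $e\,dx$, or to $\sum e(x_i)\delta_{x_i}$ in the case of a finite sum. The integrability condition holds under ML because $\varphi_{0,v}/f\le C\exp(C|x|)$. We conclude that $u(\cdot,v)$ has at most $2K$ zeros, counted with multiplicity.

By stationarity, the $K$ distinct centers are multiple zeros. They are therefore exactly double, and there are no others. So $u(\cdot,v)$ does not change sign, and the numbers $u_{\mu\mu}(\mu_j,v)$ are nonzero and all of one sign. This contradicts stationarity in $v$, which reads $\sum_ja_ju_{\mu\mu}(\mu_j,v)=0$. ∎

Theorems 1, 2 and 3(a) settle the one-dimensional question for every pair $K\ge k$ and both criteria: *all spectra of $k$ lines are free of false minima if and only if $k=1$.*

Note that Theorem 1 includes spectra whose lines have equal widths. For these, the model with one width parameter has no regular false minimum, whereas the model with $K$ width parameters has one for every $K\ge k$. Theorem 3(b) makes no assertion about points at which centers coincide.

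## 6. Computational Consequences

Let $F=\int(\partial f/\partial\theta)^T(\partial f/\partial\theta)\,dx$. Under LS, a step of MDLS has the form

$$\theta^{i+1}=\theta^i-\gamma_i(F+\lambda_iD)^{-1}\nabla s(\theta^i),\qquad s(\theta^{i+1})\le s(\theta^i),\tag{6.1}$$

where $0\le\gamma_i\le1$, $\lambda_i\ge0$, and $D$ is positive semidefinite. The Levenberg-Marquardt method and Hartley's method with step-length at most one also have this form. The minima constructed above have not been shown to be isolated, so we apply the standard capture argument to the whole solution set.

**Theorem 4:** Fix a spectrum and a number $K$ as in Theorem 1 or 2. Let $Z$ be the solution set of one of the confined problems used in the proof, and let $s^*>0$ be its optimal value.

(a) There is an open set $W\supset Z$, on which $s\ge s^*$, that is never left by an iteration (6.1) under LS or by population EM under ML.

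(b) Under LS, replace $s$ by $\frac{\delta}{2}\sum_i(Y_i-f(x_i))^2$, where the $x_i$ form a grid of spacing $\delta$ on $[-M,M]$. If $\delta$, $1/M$ and $\delta\sum_i(Y_i-y(x_i))^2$ are sufficiently small, this sum has a local minimum, with positive amplitudes and distinct shapes, that is not global.

**Proof:** The proofs of Theorems 1 and 2 apply to every solution of the confined problem. Thus $Z$ consists of regular interior points, and it is compact by property a). Choose $r>0$ so that the closed $2r$-neighborhood $N$ of $Z$ consists of regular admissible points. Then $Z$ is exactly the set of minimizers of $s$ on $N$.

The length of a step (6.1) is at most $\|F^{-1}\|\,\|\nabla s\|$, which is continuous on $N$ and vanishes on $Z$. The EM map is continuous, fixes $Z$, and does not increase $s$. For small $\epsilon$, therefore, every point of

$$W=\{\theta\in N:\ s(\theta)<s^*+\epsilon\}$$

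is at distance less than $r$ from $Z$ and has a step of length less than $r$. So $W$ is open. The next iterate lies in $N$, and by monotonicity it lies in $W$. This proves (a).

In (b), the sum converges to $s$ uniformly on compact sets as the three quantities tend to zero. Its minimum over $N$ is eventually attained in the interior, with value near $s^*$. At parameters representing $y$ exactly, the sum tends to zero. ∎

In conclusion, a local minimum of a Gaussian fit with free widths cannot be certified as global by exact data, a Jacobian of full rank, and any number of surplus peaks. We have not estimated how often a random start reaches a false minimum, and the set $W$ and the required fineness of the grid may depend on $K$. Theorem 1 also leaves open least squares spectra in which no two areas are within a factor $3/2$, and general covariances in dimension $d\ge2$ with $2\le k\le d+1$.
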